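# On the Price of Order Reduction in the Tracking Control of Flat Discrete-time Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper determines how far the order of the decoupled linear tracking error dynamics of a flat discrete-time system can be reduced before the transients become exponentially large. We consider systems with $m\ge2$ inputs and a given flat output that is independent of future inputs. The $\ell^2$-norm of the tracking error is compared, to first order at an equilibrium, with the least one that any input can achieve. Let $\nu$ be the minimal order attainable by an exact linearization. For every $\varepsilon>0$ and all large $\nu$, we construct lossless linear systems for which every design based on an exact linearization of order at most $(2-\frac1m-\varepsilon)\nu$ exceeds the optimum by a factor exponential in $\nu$, whatever its eigenvalues. Conversely, the order $(2-\frac1m+\varepsilon)\nu$ always suffices for a factor that depends only on $m$ and $\varepsilon$. If the error dynamics is imposed without an exact linearization, the order $(1+\varepsilon)\nu$ suffices, and the order $\nu$ itself is possible with a quasi-polynomial factor. These designs use eigenvalues close to the unit circle. If the eigenvalues are confined to a fixed smaller disc, the worst-case threshold rises to $m\nu$.

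## 1. Introduction

The trajectories of a flat system can be parameterized freely by a flat output. This concept goes back to Fliess, Lévine, Martin and Rouchon (1995), and it leads to a tracking control design in two steps. First, a feedback turns the system into decoupled chains of integrators or shifts. Second, each component of the tracking error is given a stable linear dynamics.

For discrete-time systems, Diwold, Kolar and Schöberl (2022) showed that the first step is always possible. The total order of the error dynamics is then the total number $\#R$ of forward-shifts in the flat parameterization. Kolar, Diwold, Gstöttner and Schöberl (2024) characterized the lower-order shifts that are feasible as a new input. For flat outputs that are independent of future inputs, they also constructed a feasible choice of minimal total order. We denote this order by $\nu$. It equals the state dimension if the flat output involves no past values, whereas $\#R$ can be as large as $m\nu$ for a system with $m$ inputs. Continuous-time counterparts can be found in Delaleau and Rudolph (1998) and Gstöttner, Kolar and Schöberl (2021). Recent discrete-time developments are due to Schrotshamer, Kolar and Schöberl (2026a, 2026b).

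These results rest on rank conditions and give no estimate of the transients. Schrotshamer et al. (2026b) observe in simulations that very low orders come with large inputs, and attribute this to eigenvalues at the origin. Related effects are known in linear control, among them peaking under fast eigenvalues (Sussmann & Kokotović, 1991) and exponential costs for poorly controllable plants (Tsiamis et al., 2022). Optimal errors have been computed without and with a decoupling constraint (Toker, Chen & Qiu, 2002; Brinsmead & Goodwin, 1999). However, we are not aware of a result that relates the order of a decoupled error dynamics to the size of the error.

The present paper establishes this relation, for a given flat output that is independent of future inputs. We measure a design by its *amplification*: the worst ratio, to first order at an equilibrium, between its tracking error and the least possible one. For fixed $m\ge2$ and large $\nu$, the results are as follows.

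- For designs based on an exact linearization, the worst-case amplification drops from exponential to bounded at the order $(2-\frac1m)\nu$ (Theorems 4.3 and 5.1). In particular, the minimal-order design of Kolar et al. (2024) can require exponentially large inputs for every minimal multi-index and all eigenvalues.
- If the feasibility condition is given up, the order $(1+\varepsilon)\nu$ permits a bounded amplification, and the order $\nu$ a quasi-polynomial one (Theorems 5.1 and 5.2). The error dynamics of the nonlinear system is still exactly linear and decoupled.
- If the eigenvalues must lie in a fixed disc of radius less than one, the threshold is $m\nu$, with or without the feasibility condition (Theorem 4.4).

The lower bounds hold for plants whose error dies out in finite time, without any amplification, when no feedback is applied at all. The large transients are therefore caused by the prescribed error dynamics alone.

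Several tools are borrowed from other fields. Our examples use maximally flat filters as in Daubechies (1988) and the factorization of lossless filter banks described by Vaidyanathan (1993). The counting argument for Theorem 4.3 is an elementary form of the time–bandwidth principle of Slepian (1978). The upper bounds use a subsampling theorem of Bartel, Schäfer and Ullrich (2023), which builds on Batson, Spielman and Srivastava (2012). They also use a singular value estimate in the manner of Beckermann and Townsend (2017), with a rational function of the type introduced by Newman (1964).

Sections 2 and 3 fix the notation and define the amplification. Section 4 contains the lower bounds, and Section 5 the matching designs. Two examples follow in Section 6.

## 2. Notation

Superscripts denote components, and subscripts in brackets denote shifts. For a multi-index $A=(a^1,\dots,a^m)$ with $a^j\ge0$, we write $\#A=\sum_j a^j$ and $y_{[A]}=(y^1_{[a^1]},\dots,y^m_{[a^m]})$. The tuple $y_{[A,B]}$ collects all $y^j_{[k]}$ with $a^j\le k\le b^j$. Inequalities and maxima of multi-indices are understood componentwise.

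Sequences $g=(g(k))_{k\ge0}$ take values in $\mathbb R^m$ or $\mathbb C^m$, and $(\delta g)(k)=g(k+1)$. A finitely supported sequence has the generating polynomial $\hat g(s)=\sum_k g(k)s^k$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $\ell^2$-norm, $P_{\mathcal V}$ for the orthogonal projection onto a subspace $\mathcal V$, and $\mathbf 1_j$ for the $j$-th unit vector. The symbol $\oint$ denotes the mean over $s=\exp(\mathrm i\theta)$, $\theta\in[-\pi,\pi]$.

## 3. Flat systems and tracking error dynamics

We consider smooth systems
$$x^+=f(x,u),\qquad \dim(x)=n\ge1,\quad \dim(u)=m\ge2,\tag{1}$$
with $\operatorname{rank}(\partial_{(x,u)}f)=n$. Let $\zeta$ be $m$ functions of $(x,u)$ that complete $f$ to a local diffeomorphism. We assume that (1) is flat around an equilibrium, with a given flat output
$$y=\varphi(\zeta_{[-q,-1]},x,u),\qquad q\ge0.\tag{2}$$
Thus, near the equilibrium, the trajectories of (1) correspond one-to-one to arbitrary sequences $y$, by means of (2) and a smooth parameterization
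$$x=F_x(y_{[0,R-1]}),\qquad u=F_u(y_{[0,R]}),\qquad R=(r^1,\dots,r^m).\tag{3}$$
This is the setting of Kolar et al. (2024, Section 4.2). All variables are taken to vanish at the equilibrium.

The future of $y$ is determined by the input and the *initial data* $\xi=(\zeta_{[-q,-1]},x)$. By (3), we have $\xi=F_\xi(y_-,y_{[0,R-1]})$ with $y_-=y_{[-q,-1]}$ and a submersion $F_\xi$. Differentiating at the equilibrium yields a one-to-one correspondence for the linearized system, in which
$$\xi=J_-y_-+Jy,\qquad y=(y(k))_{k\ge0}.\tag{4}$$
Here $[J_-\;J]$ has full row rank. The linearized system can generate $y$ from $\xi$ if and only if $\xi-Jy\in\operatorname{im}J_-$. Hence the initial data prescribe exactly the inner products of $y$ with the finitely supported sequences in
$$\mathcal K=\{J^T\lambda:\ J_-^T\lambda=0\},\qquad \nu=\dim\mathcal K.\tag{5}$$
The rows of the Jacobian matrix $J_x$ of $F_x$ belong to $\mathcal K$. Therefore $\nu\ge n$, with equality for $q=0$.

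We call a multi-index $A$ *feasible* if the differentials $\mathrm d\xi,\mathrm dy_{[A]},\mathrm dy_{[A+1]},\dots$ are linearly independent at the equilibrium. This is the condition of Kolar et al. (2024, Theorems 4.2 and 4.4) for introducing $y_{[A]}$ as a new input by an exact linearization.

**Lemma 3.1.**

1. *We have $\delta\mathcal K\subset\mathcal K$. The $j$-th components of the elements of $\mathcal K$ are exactly the scalar sequences supported in $[0,\bar r^j-1]$, for some $\bar r^j\le\min(r^j,\nu)$.*
2. *A multi-index $A$ is feasible if and only if no nonzero $g\in\mathcal K$ satisfies $g^j(k)=0$ for all $j$ and all $k<a^j$.*
3. *Every feasible $A$ satisfies $\#A\ge\nu$. For every $j$ there is a feasible $\kappa\le\bar R=(\bar r^1,\dots,\bar r^m)$ with $\#\kappa=\nu$ and $\kappa^j=\bar r^j$.*

*Proof.* The complement $\mathcal K^\perp\subset\ell^2$ consists of the sequences that the linearized system can generate from $\xi=0$. Delaying the input by one step delays such a response by one step. The adjoint of the delay is $\delta$, so $\delta\mathcal K\subset\mathcal K$. On $\mathcal K$ the map $\delta$ is nilpotent, and hence $\delta^\nu=0$. Moreover, $g^j(k)=0$ for $k\ge r^j$ by (4). If a scalar sequence has its last nonzero entry at $k_0$, its shifts span all sequences supported in $[0,k_0]$. This proves the first claim.

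The differentials of all shifts of $y$ are independent. A nontrivial relation $\lambda^T\mathrm d\xi=\sum_j\sum_{k\ge a^j}g^j(k)\,\mathrm dy^j_{[k]}$ therefore means that $J_-^T\lambda=0$ and $g=J^T\lambda\neq0$. This gives the second claim, and with it $\#A\ge\nu$.

For the last claim we may take $j=1$. The spaces $\mathcal K_i=\{g\in\mathcal K: g^1=\dots=g^{i-1}=0\}$ are $\delta$-invariant. The $i$-th components of the elements of $\mathcal K_i$ are thus the sequences supported in some interval $[0,\kappa^i-1]$. We have $\kappa^1=\bar r^1$, $\kappa\le\bar R$ and $\#\kappa=\nu$. If $g\in\mathcal K$ satisfies $g^i(k)=0$ for all $i$ and $k<\kappa^i$, then successively $g^1=0,\dots,g^m=0$. ∎

Thus $\nu$ is the minimal order of an exact linearization at the equilibrium.

Now let $y^d$ be a reference trajectory and $e=y-y^d$. An *error dynamics* with orders $A$ is a tuple $p=(p_1,\dots,p_m)$ of real monic polynomials with $\deg p_j=a^j$. Their roots are called the eigenvalues, and are required to lie in the open unit disc. The tuple stands for the equations
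$$p_j(\delta)e^j=0,\qquad j=1,\dots,m.\tag{6}$$
The solutions form a space $\mathcal V_p\subset\ell^2$ of dimension $\#A$.

**Definition 3.2.** The *amplification* of $p$ is the least number $\Gamma(p)\in[1,\infty]$ such that the linearized system satisfies, for all $\xi$,
$$\min\{\|e\|: e\in\mathcal V_p\text{ can be generated from }\xi\}\le\Gamma(p)\,\min\{\|e\|: e\text{ can be generated from }\xi\}.\tag{7}$$
We set $\Gamma(p)=\infty$ if the set on the left is empty for some $\xi$.

The amplification does not depend on the coordinates chosen for $x$ and $u$. The minimum on the left allows the best initialization of a controller state. Since $\xi$ prescribes exactly $P_{\mathcal K}e$, the number $\Gamma(p)$ is the norm of the minimal right inverse of $P_{\mathcal K}:\mathcal V_p\to\mathcal K$. Passing to the adjoint gives
$$\frac1{\Gamma(p)}=\min_{g\in\mathcal K,\ \|g\|=1}\|P_{\mathcal V_p}g\|.\tag{8}$$

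In particular, the dead-beat dynamics $p_j=s^{\bar r^j}$ has $\mathcal V_p\supset\mathcal K$. Hence *every system admits a feasible dead-beat design of order at most $m\nu$ with $\Gamma(p)=1$.*

Although $\Gamma(p)$ is defined by the linearization, its finiteness is enough to impose (6) on the nonlinear system.

**Lemma 3.3.** *Let $\Gamma(p)<\infty$. Then a smooth controller with $\#A-n$ states, suitably initialized, enforces (6) exactly for all sufficiently small references and initial data. To first order, the resulting error is the minimizer on the left of (7) for the deviation of $\xi$ from its reference value.*

*Proof.* The map $J_x$ is surjective on $\mathcal V_p$. Choose a linear map $Z:\mathcal V_p\to\mathbb R^{\#A-n}$ such that $(J_x,Z)$ is bijective. By the implicit function theorem, the equations $x=F_x((y^d+E)_{[0,R-1]})$ and $z=ZE$ determine $E\in\mathcal V_p$ as a smooth function of $x$, $z$ and $y^d_{[0,R-1]}$. Apply the controller
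$$u=F_u((y^d+E)_{[0,R]}),\qquad z^+=Z\delta E.\tag{9}$$
The identity $f(F_x,F_u)=F_x(y_{[1,R]})$ shows that $E^+=\delta E$. By stability, $E$ remains small.

The map (4) is surjective on the pairs $(y_-,e)$ with $e\in\mathcal V_p$, and it has a linear right inverse whose second component is the minimizer in (7). On the image of this right inverse we can solve $\xi(0)=F_\xi(y^d_-+y_-,(y^d+e)_{[0,R-1]})$ smoothly for $(y_-,e)$. With $z(0)=Ze$, the closed loop follows the trajectory parameterized by $y^d+e$. ∎

*Remark 1.* Regard $Z$ as a function of $e_{[0,A-1]}$. If $A\le R$ is feasible, a generic $Z$ is admissible both for $p$ and for the polynomials $s^{a^j}$. Then (9) is a linearizing feedback with $y_{[A]}=v$, combined with a linear control law for $v$, as in Kolar et al. (2024). If $A$ is not feasible, the controller does not split in this way.

## 4. Lower bounds

We call a linear system with $m$ inputs and $m$ outputs *lossless* if its state matrix is nilpotent and the map $(x,u)\mapsto(x^+,y)$ is orthogonal. Write it as $x^+=M_{11}x+M_{12}u$, $y=M_{21}x+M_{22}u$. Transposition gives
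$$x=\sum_{k<n}(M_{11}^T)^kM_{21}^T\,y_{[k]},\qquad u=M_{12}^Tx^++M_{22}^Ty.$$
Hence $y$ is a flat output with $q=0$, $\nu=n$ and $r^j\le n$. The space $\mathcal K$ consists of the responses to $u=0$. The map $(x(0),u)\mapsto y$ is unitary from $\mathbb R^n\times\ell^2$ onto $\ell^2$, so the least possible error is $|x(0)|$. Throughout this section the reference is zero.

**Example 4.1.** For $n\ge2$, consider the lossless system
$$\begin{aligned}x^{i,+}&=x^{i+1},\quad i=1,\dots,n-2,&\qquad y^1&=\tfrac12(x^1+u^2)+\tfrac1{\sqrt2}x^n,\\ x^{n-1,+}&=u^1,& y^2&=\tfrac12(x^1+u^2)-\tfrac1{\sqrt2}x^n.\\ x^{n,+}&=\tfrac1{\sqrt2}(x^1-u^2),\end{aligned}\tag{10}$$
The elements of $\mathcal K$ are $g=(\delta h+h,\ \delta h-h)$ with $h$ supported in $[0,n-1]$. The multi-index $(0,n)$ is feasible and minimal. For $h(k)=\cos\frac{\pi k}{2n}$, $0\le k<n$, one computes $\|g^2\|=\sin(\frac{\pi}{4n})\|g\|$. By (8), every error dynamics with these orders has $\Gamma(p)\ge 4n/\pi$.

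In this example, slowly varying contents of the delay line leave the system almost entirely through $y^1$, which has been given the order zero. We now sharpen this effect by assigning a frequency band to each component of $y$.

### 4.1. Construction of the systems

Let $t_j=\sin^2\frac{j\pi}{2m}$. Partition $[0,1]$ into the intervals $T_j=[t_{j-1},t_j)$, $j=1,\dots,m$, with the last one closed. For an integer $d\ge1$, define
$$\beta_j(\theta)=\sum_{l:\ l/d\in T_j}\binom dl t^l(1-t)^{d-l},\qquad t=\sin^2\tfrac\theta2.$$
These are nonnegative cosine polynomials of degree at most $d$, and their sum is one. For $0<\alpha<\frac\pi{2m}$, let
$$I_j=\left\{\theta:\ \tfrac{(j-1)\pi}m+\alpha\le|\theta|\le\tfrac{j\pi}m-\alpha\right\}.$$
On $I_j$, the value of $t$ lies in $T_j$ and is bounded away from its endpoints. Hoeffding's inequality for the binomial distribution therefore gives a constant $\gamma=\gamma(m,\alpha)\in(0,1]$ with
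$$1-\beta_j(\theta)\le2\exp(-\gamma d),\qquad\theta\in I_j.\tag{11}$$

Given integers $L\ge1$ and $n>Ld$, set $N=n-Ld$ and $b_j(\theta)=\beta_j(L\theta)$. By the Fejér–Riesz theorem, there are real polynomials $w^j$ of degree at most $Ld$ with $|w^j(\exp(\mathrm i\theta))|^2=b_j(\theta)$. The vector $w=(w^1,\dots,w^m)$ has norm one on the unit circle. By Lemma A.1, there is a lossless system with $n$ states whose response to a unit impulse in $u^1$ has the generating polynomial $s^Nw(s)$. We denote this system by $\Sigma(n,d,L)$.

After the first time step the impulse response is a free response. Consequently, $\mathcal K$ contains the sequence with the generating polynomial $s^{N-1}w(s)$.

**Lemma 4.2.** *Consider $\Sigma(n,d,L)$ and an error dynamics $p$. Suppose that a nonzero complex polynomial $\psi$ of degree less than $N$ is divisible by $p_j$ and satisfies, for some $\eta>0$,*
$$\oint(1-b_j)|\psi|^2\le\eta\oint|\psi|^2.\tag{12}$$
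*Then $\Gamma(p)\ge\eta^{-1/2}$. Moreover, there is an initial state with $|x(0)|=1$ such that every input which achieves $p_j(\delta)y^j=0$ satisfies*
$$1+\sum_{k<N}|u(k)|^2\ge\frac1\eta.\tag{13}$$

*Proof.* We may assume $\eta<1$. Since $b_j$ is even, both means in (12) are additive over the real and imaginary parts of the coefficients of $\psi$. Both parts are divisible by $p_j$. We may therefore take $\psi$ real, with $\oint|\psi|^2=1$. Let $\bar y$ be the sequence with the generating polynomial $\psi(s)\mathbf 1_j$.

For $l\in\mathbb Z$, let $g_l$ be the two-sided coefficient sequence of $s^lw(s)$. These sequences are orthonormal, because $|w|=1$ on the circle. The numbers $\langle\bar y,g_l\rangle$ are the Fourier coefficients of $\psi\overline{w^j}$. They vanish for $l\ge N$, and their squares sum to $\oint b_j|\psi|^2\ge1-\eta$. Hence $\bar y$ is within distance $\sqrt\eta$ of the span of the $g_l$ with $l<N$. The restriction of such a $g_l$ to $k\ge0$ is $\delta^{N-1-l}g_{N-1}\in\mathcal K$. It follows that $\operatorname{dist}(\bar y,\mathcal K)\le\sqrt\eta$.

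Let $\bar x$ and $\bar u$ be the initial state and the input that generate $\bar y$. By unitarity, $\|\bar u\|^2\le\eta$ and $|\bar x|^2\ge1-\eta$. By (3), $\bar u(k)=0$ for $k\ge N$. Every trajectory satisfies
$$\langle\bar y,y\rangle=\bar x^Tx(0)+\sum_{k<N}\bar u(k)^Tu(k).$$
Indeed, this holds by unitarity for $u\in\ell^2$, and neither side depends on $u(k)$ for $k\ge N$. The left-hand side equals $(\psi(\delta)y^j)(0)$, which vanishes if $p_j(\delta)y^j=0$. For $x(0)=\bar x/|\bar x|$, the Cauchy–Schwarz inequality now gives $1-\eta\le\eta\sum_{k<N}|u(k)|^2$, which is (13). Finally, $\|y\|^2=1+\|u\|^2$, whereas the least possible error is one. ∎

### 4.2. Feasible multi-indices

In $\Sigma(n,d,1)$, feasibility forces one component to have an order as large as the delay $N$. Every other component still needs an order of about $n/m$ to cover its frequency band. Adding these requirements gives the following bound.

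**Theorem 4.3.** *Let $m\ge2$ and $0<\varepsilon<1$. There is a constant $c>0$ such that, for all sufficiently large $n$, some lossless system with $n$ states and $m$ inputs has the following property. If $A$ is feasible and*
$$\#A\le\left(2-\tfrac1m-\varepsilon\right)n,$$
*then every error dynamics $p$ with orders $A$ satisfies $\Gamma(p)\ge\exp(cn)$. Moreover, from some initial state of norm one, every input that achieves (6) satisfies $\sum_{k<n}|u(k)|^2\ge\exp(2cn)-1$.*

*Proof.* Take $\Sigma(n,d,1)$ with $d=\lfloor\frac{\varepsilon n}{4m}\rfloor$, and let $\alpha=\frac{\pi\varepsilon}{8m}$. The element of $\mathcal K$ with the generating polynomial $s^{N-1}w(s)$ vanishes for $k<N-1$. By Lemma 3.1, some component of $A$ is therefore at least $N\ge n-\frac{\varepsilon n}{4m}$. The other $m-1$ components sum to at most $(1-\frac1m)n-\frac78\varepsilon n$. Hence there is an index $j$ with
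$$a^j\le\frac nm-\frac{7\varepsilon n}{8m}.$$

The two arcs of $I_j$ contain the arguments of at least $\frac nm-\frac{\varepsilon n}{4m}-2$ of the $n$-th roots of unity. Let $\Omega$ be the set of the remaining $n$-th roots of unity, and put
$$\psi(s)=p_j(s)\prod_{\omega\in\Omega}(s-\omega).$$
For large $n$ we have $\deg\psi\le n-\frac{5\varepsilon n}{8m}+2<N$.

Both integrands in (12) are trigonometric polynomials of degree at most $d+N-1<n$. Their means thus equal their averages over the $n$-th roots of unity. At each of these points, either $\psi$ vanishes or (11) applies. So (12) holds with $\eta=2\exp(-\gamma d)$, and Lemma 4.2 completes the proof. ∎

With $\varepsilon=\frac12$, the theorem covers every minimal feasible multi-index. The estimate concerns input sequences, so it does not depend on how the controller is implemented.

### 4.3. Eigenvalues with a stability margin

If the eigenvalues keep a distance $1-\rho$ from the unit circle, the error dynamics cannot distinguish frequency bands much narrower than $1-\rho$. We exploit this by choosing $L$ large. Feasibility is not assumed.

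**Theorem 4.4.** *Let $m\ge2$ and $0<\varepsilon<1$. There are constants $c,C>0$ such that, for all $\rho\in[0,1)$ and $n\ge C/(1-\rho)$, some lossless system with $n$ states and $m$ inputs has the following property. Let all eigenvalues of $p$ have modulus at most $\rho$, and let $a^j\le(1-\varepsilon)n$ for at least one $j$. Then*
$$\Gamma(p)\ge\frac1{\sqrt{2n}}\exp\big(c(1-\rho)n\big).$$
*The condition on the orders holds in particular if $\#A\le(1-\varepsilon)mn$.*

*Proof.* Let $\alpha=\frac\pi{4m}$, and decrease $\gamma$ in (11) so that also $\cos^2\frac\alpha2\le\exp(-\gamma)$. Take $\Sigma(n,d,L)$ with
$$C_0=\frac{48\pi^2}{\gamma\varepsilon},\qquad L=\left\lceil\frac{C_0}{1-\rho}\right\rceil,\qquad d=\left\lfloor\frac{\varepsilon n}{3L}\right\rfloor.$$
For $C=6C_0/\varepsilon$ we have $d\ge1$, and hence $d\ge\frac{\varepsilon n}{6L}\ge\frac{\varepsilon(1-\rho)n}{12C_0}$.

Let $\theta_j=(j-\frac12)\frac\pi m$ and $h(s)=2^{-d}(1+\exp(-\mathrm i\theta_j)s)^d$. On the unit circle, $|h|^2=\cos^{2d}\frac{\theta-\theta_j}2$. The arc $|\theta-\theta_j|\le\alpha$ belongs to $I_j$, and outside this arc $|h|^2\le\exp(-\gamma d)$. Thus $(1-\beta_j)|h|^2\le2\exp(-\gamma d)$ everywhere. The moduli of the coefficients of $h$ sum to one, so $\oint|h|^2\ge\frac1{d+1}$.

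Let $|p_j|$ attain its maximum $\mu$ on the unit circle at the argument $\theta_0$, and put
$$\psi(s)=\mu^{-1}p_j(s)\,h(s^L).$$
Then $\deg\psi\le n-\frac23\varepsilon n<N$ and $\oint(1-b_j)|\psi|^2\le2\exp(-\gamma d)$.

The interval $|\theta-\theta_0|\le\pi/L$ is a full period of $h(\exp(\mathrm iL\theta))$. Since $\pi/L\le(1-\rho)/2$, Lemma A.2 shows that on this interval
$$\mu^{-2}|p_j|^2\ge\exp\left(-\frac{4\pi^2n}{(1-\rho)L^2}\right)\ge\exp\left(-\frac{24\pi^2d}{C_0\varepsilon}\right)=\exp\left(-\frac{\gamma d}2\right).$$
Therefore
$$\oint|\psi|^2\ge\frac{\exp(-\gamma d/2)}{L(d+1)}\ge\frac{\exp(-\gamma d/2)}n,$$
and Lemma 4.2 applies with $\eta=2n\exp(-\gamma d/2)$. ∎

By the observation after (8), the order $mn$ always permits a dead-beat design with $\Gamma(p)=1$. For fixed $\rho$, the threshold $mn$ is thus sharp.

## 5. Tracking control design

We return to an arbitrary nonlinear system (1) with a flat output (2). An eigenvalue $\lambda$ of $p_j$ gives access to the value $\hat g^j(\lambda)$ of a sequence $g\in\mathcal K$. In view of (8), we have to select few such values that determine $g$ in a stable way. The selection must be closed under complex conjugation, since the $p_j$ are real.

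Fix $0<\rho\le2^{-1/\nu}$. For $g\in\mathcal K$, let $g_\rho(k)=\rho^kg(k)$, so that $\|g_\rho\|\ge\rho^\nu\|g\|$. The complex span $\mathcal S$ of these sequences is $\delta$-invariant and has dimension $\nu$. Its elements are supported in $[0,\nu-1]$.

We regard $\mathcal S$ as a subspace of the complex sequences on $[0,2\nu-1]$. An orthonormal basis of this larger space is formed by the *modes*
$$k\mapsto\frac{\omega^k}{\sqrt{2\nu}}\,\mathbf 1_j,\qquad\omega^{2\nu}=-1,\quad j=1,\dots,m.$$
They are eigenvectors, with eigenvalues $\omega$, of the unitary map
$$U(g(0),\dots,g(2\nu-1))=(g(1),\dots,g(2\nu-1),-g(0)).$$

None of the numbers $\omega$ is real. Let $Q$ be the projection onto the $m\nu$ *upper modes*, for which $\operatorname{Im}\omega>0$, and let $G=P_{\mathcal S}Q|_{\mathcal S}$. Complex conjugation preserves $\mathcal S$ and exchanges $Q$ with $I-Q$. The eigenvalues of $G$ are therefore symmetric about $\frac12$, and $\|Qg\|^2=\frac12\|g\|^2$ for real $g$.

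For $0<\vartheta\le\frac14$, let $t(\vartheta)$ be the number of eigenvalues of $G$ in $[\vartheta,1-\vartheta]$. By Lemma A.3,
$$t(\vartheta)=O\big(m\log(2\nu)\log(1/\vartheta)\big).\tag{14}$$
Up to a few dimensions, $\mathcal S$ thus splits into an upper and a lower part. We can make the selection for the upper part and then conjugate it.

**Theorem 5.1.** *Let $m\ge2$ and $0<\varepsilon<1$. Consider a system (1) with a flat output (2), where $\nu$ is sufficiently large in terms of $m$ and $\varepsilon$. For every $0<\rho\le2^{-1/\nu}$, there is an error dynamics with $A\le R$, with eigenvalues of modulus at most $\rho$, and with*
$$\Gamma(p)\le C\sqrt m\,\varepsilon^{-3/2}\rho^{-\nu},$$
*where $C$ is an absolute constant. It can be chosen to have either one of the following properties:*

1. *$\#A\le(1+\varepsilon)\nu$.*
2. *$A$ is feasible and $\#A\le(2-\frac1m+\varepsilon)\nu$.*

*For $\rho=2^{-1/\nu}$, the bound on $\Gamma(p)$ depends only on $m$ and $\varepsilon$.*

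*Proof.* Let $C_1=54\,C_*m/\varepsilon^3$, with the constant $C_*\ge1$ of Theorem A.4, and let $\vartheta=1/(16C_1)$. Let $\mathcal H\subset\mathcal S$ be spanned by the eigenvectors of $G$ with eigenvalues at least $\vartheta$. Its dimension is $d=(\nu+t(\vartheta))/2$, and $Q$ is injective on it.

Apply Theorem A.4, with $b=1+\varepsilon/2$, to the projections of the $m\nu$ upper modes onto $\mathcal H$. Its hypotheses hold for large $\nu$. The selected projections span $\mathcal H$, so there are at least $d\ge\nu/2$ of them. If $Q'$ projects onto the selected modes, we obtain
$$\|Qg\|^2\le C_1\|Q'g\|^2,\qquad g\in\mathcal H.$$
Let $\Pi$ project onto the selected modes and their conjugates. By (14), their number is at most $2\lceil bd\rceil\le(1+\varepsilon)\nu$ for large $\nu$.

Decompose a real unit vector $g\in\mathcal S$ as $g'+g''$, with $g'\in\mathcal H$ and $g''\perp\mathcal H$. Then $\|Qg''\|^2\le\vartheta$ and $\|Qg'\|^2=\frac12-\|Qg''\|^2\ge\frac14$. Hence
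$$\|\Pi g\|\ge\|Q'g'\|-\|Qg''\|\ge\frac1{2\sqrt{C_1}}-\sqrt\vartheta=\frac1{4\sqrt{C_1}}.\tag{15}$$

Define $p_j(s)=\prod(s-\rho\omega)$, where the product runs over the modes of $\Pi$ that belong to the component $j$. These polynomials are real. Given $g\in\mathcal K$, extend $h=\Pi g_\rho$ by $h(k+2\nu)=-h(k)$, and put $e(k)=\rho^kh(k)$. Then
$$e\in\mathcal V_p,\qquad\langle g,e\rangle=\|\Pi g_\rho\|^2,\qquad\|e\|^2\le\frac{\|\Pi g_\rho\|^2}{1-\rho^{4\nu}}\le4\|\Pi g_\rho\|^2.$$
Together with (15), this gives $\|P_{\mathcal V_p}g\|\ge\rho^\nu\|g\|/(8\sqrt{C_1})$. The bound on $\Gamma(p)$ follows from (8).

Whenever $a^j>\bar r^j$, we replace $p_j$ by $s^{\bar r^j}$. The new solution space contains $g^j$ for every $g\in\mathcal K$, so $\Gamma(p)$ does not increase. Now $A\le\bar R\le R$, and the first property holds.

For the second property, note that $\#A\ge\nu$, because $\Gamma(p)$ is finite. Hence $a^j\ge\nu/m$ for some $j$. By Lemma 3.1, there is a feasible $\kappa\le\bar R$ with $\#\kappa=\nu$ and $\kappa^j=\bar r^j\ge a^j$. The multi-index $A'=\max(A,\kappa)\le R$ is feasible, and
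$$\#A'\le\#\kappa+\#A-a^j\le\left(2-\tfrac1m+\varepsilon\right)\nu.$$
Raise the orders to $A'$ by multiplying the polynomials with powers of $s$. This enlarges $\mathcal V_p$ and does not increase $\Gamma(p)$. ∎

The margin $\varepsilon\nu$ in the first property can be removed at a quasi-polynomial cost. For this purpose, we select slightly fewer than $\nu$ modes and complete them by real eigenvalues.

We use a standard consequence of Cramer's rule. Let a $d$-dimensional space of continuous functions on a compact set be given, and choose $d$ points that maximize the modulus of the interpolation determinant. Then the Lagrange basis for these points is bounded by one on the whole set.

**Theorem 5.2.** *Every system (1) with a flat output (2) admits an error dynamics with $\#A=\nu$, with eigenvalues of modulus at most $2^{-1/\nu}$, and with*
$$\Gamma(p)\le\exp\big(C_m\log^3(2\nu)\big).$$
*The constant $C_m$ depends only on $m$. The multi-index $A$ need not be feasible.*

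*Proof.* Let $\rho=2^{-1/\nu}$, $\vartheta=1/(8m\nu^2)$ and $t=t(\vartheta)$. For fixed $m$, (14) gives $t=O(\log^2(2\nu))$.

*Step 1: complex eigenvalues.* The eigenvectors of $G$ with eigenvalues greater than $1-\vartheta$ span a space of dimension $d=(\nu-t)/2$. Regard its elements, through their coordinates, as functions on the set of upper modes. Select $d$ upper modes with a Lagrange basis $g_1,\dots,g_d$ bounded by one. Then $\|Qg_i\|^2\le m\nu$, and hence
$$\|g_i\|^2\le2m\nu,\qquad\|(I-Q)g_i\|^2\le2m\nu\vartheta.$$

Let $\Pi$ project onto the selected modes and their conjugates. The coordinates of $g_1,\dots,g_d,\bar g_1,\dots,\bar g_d$ along these $2d$ modes form a square matrix. Its distance from the identity is at most $\sqrt{2m\nu^2\vartheta}=\frac12$ in the Frobenius norm. Thus $\Pi|_{\mathcal S}$ has rank $2d$ and a right inverse of norm at most $B=2\nu\sqrt{2m}$. Its kernel $\mathcal N$ has dimension $t$, is closed under conjugation, and satisfies
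$$\operatorname{dist}(g,\mathcal N)\le B\|\Pi g\|,\qquad g\in\mathcal S.\tag{16}$$

*Step 2: the remaining directions.* We claim that every real $g\in\mathcal N$ satisfies
$$\|g\|\le B'\max_j\max_{\mu\in[-1,1]}|\hat g^j(\mu)|,\qquad B'=(1+B)\sqrt{mt}\,(4\nu^3)^t.\tag{17}$$

Let $\sigma^2=\sum_{k<t}|g(k)|^2$. For $0\le i\le t$ we have $\|U^ig-\delta^ig\|\le\sigma$, $\Pi U^ig=0$ and $\delta^ig\in\mathcal S$. By (16), $\operatorname{dist}(U^ig,\mathcal N)\le(1+B)\sigma$. Any $t+1$ vectors in $\mathcal N$ are dependent. Hence there are numbers $\chi_i$ with $\sum_i|\chi_i|=1$ and
$$\Big\|\sum_{i=0}^t\chi_iU^ig\Big\|\le(1+B)\sigma.$$
Apply $U^{-t}$. Since $t\le\nu$, no entry wraps around, and the left-hand side is the coefficient norm of $\chi\hat g$, where $\chi(s)=\sum_i\chi_is^{t-i}$.

Write $\chi$ as a constant times at most $t$ factors $\alpha s+\beta$ with $|\alpha|+|\beta|=1$. The constant has modulus at least one, because the $\ell^1$-norm of the coefficients is submultiplicative. For a polynomial $h$ of degree less than $2\nu$, we have $\|h\|\le4\nu\|(\alpha s+\beta)h\|$. Indeed, if $|\beta|\ge\frac12$, then $h$ is recovered by multiplying with $\beta^{-1}\sum_{k<2\nu}(-\alpha s/\beta)^k$ and truncating. The case $|\alpha|\ge\frac12$ follows by reversing the coefficients. Consequently,
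$$\|g\|\le(4\nu)^t(1+B)\sigma.$$
Markov's inequality for derivatives gives $|g^j(k)|\le\nu^{2k}\max_{[-1,1]}|\hat g^j|$, and (17) follows.

*Step 3: real eigenvalues.* Regard the real elements of $\mathcal N$ as functions $(j,\mu)\mapsto\hat g^j(\mu)$ on $\{1,\dots,m\}\times[-1,1]$. Select $t$ points with a Lagrange basis bounded by one. Together with the modes of $\Pi$, we now have $\nu$ distinct pairs $(j,\mu)$ with $|\mu|\le1$, and this set is closed under conjugation.

For real $g\in\mathcal S$, let $S(g)$ be the maximum of $|\hat g^j(\mu)|$ over these pairs. Then $\|\Pi g\|\le S(g)$. The real vector $g_0=P_{\mathcal N}g$ satisfies $\|g-g_0\|\le BS(g)$ by (16), and hence $S(g_0)\le(1+\sqrt\nu B)S(g)$. By (17) and the choice of the real points, $\|g_0\|\le tB'S(g_0)$. Altogether,
$$\|g\|\le B''S(g),\qquad B''=B+tB'(1+\sqrt\nu B).$$

Let $p_j$ have the roots $\rho\mu$ for the selected pairs $(j,\mu)$. The sequences $(\rho\mu)^k\mathbf 1_j$ lie in the complexification of $\mathcal V_p$ and have norm at most $(1-\rho^2)^{-1/2}$. For $g\in\mathcal K$ this yields
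$$\|P_{\mathcal V_p}g\|\ge\sqrt{1-\rho^2}\;S(g_\rho)\ge\frac{\sqrt{1-\rho^2}}{2B''}\,\|g\|.$$
Since $(1-\rho^2)^{-1}=O(\nu)$ and $\log B''=O((t+1)\log(2m\nu))$, the claim follows from (8). ∎

For $q=0$, Lemma 3.3 realizes this design by a control law that depends only on $x$ and the reference. It has the same order as the quasi-static design of Kolar et al. (2024). For the systems of Theorem 4.3, with $\varepsilon=\frac12$, its amplification is smaller by an exponential factor.

*Remark 2.* The slow eigenvalues cannot be avoided. Suppose that a bound on $\Gamma(p)$ polynomial in $\nu$ is to hold for all systems, at an order of at most $(1-\varepsilon)m\nu$. Then Theorem 4.4 requires $1-\rho=O(\nu^{-1}\log\nu)$. It also shows that, for $\rho\ge\frac12$, the factor $\rho^{-\nu}$ in Theorem 5.1 is optimal up to a constant in the exponent and a factor $\sqrt\nu$, as long as the order stays below $(1-\varepsilon)m\nu$.

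## 6. Examples

### 6.1. An error dynamics with infeasible orders

Consider the system (10) with $n=4$. The sequence $h=(0,0,0,1)$ gives an element of $\mathcal K$ that vanishes for $k<2$. Hence $A=(2,2)$ is not feasible, and $(y^1_{[2]},y^2_{[2]})$ cannot be introduced as a new input. Nevertheless, the feedback
$$u^1=\tfrac14x^2,\qquad u^2=x^1-\tfrac83x^3$$
leads to
$$y^1_{[1]}=\tfrac23x^2+\tfrac43x^3,\qquad y^2_{[1]}=\tfrac23x^2-\tfrac43x^3.$$
One more shift gives
$$y^1_{[2]}=\tfrac12y^1_{[1]},\qquad y^2_{[2]}=-\tfrac12y^2_{[1]}.$$
This is a stable decoupled error dynamics with the orders $(2,2)$.

### 6.2. A delay line followed by Daubechies filters

Let $m=2$, $L=1$ and $d=2l-1$. Then $\beta_1$ and $\beta_2$ are the squared moduli of the Daubechies filters of length $2l$. Both $w^1$ and $w^2$ have degree $d$, so $\bar R=(n,n)$. The construction in Lemma 3.1 yields the minimal multi-indices $(0,n)$ and $(n,0)$.

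For $A=(0,n)$ we have $p_1=1$. A union bound for the binomial distribution gives $1-\beta_1\le\binom{2l-1}l\sin^{2l}\frac\theta2$. With $\psi=(1+s)^{N-1}$, a beta integral shows that (12) holds with
$$\eta=\binom{2l-1}{l}\prod_{i=0}^{l-1}\frac{i+\frac12}{N+i}.$$
The case $A=(n,0)$ is symmetric. For $n=100$ and $l=10$ we obtain $\eta<2.9\cdot10^{-9}$. For both multi-indices and all eigenvalues, some initial state of norm one thus requires an input of norm greater than $18\,000$. In contrast, the input $u=0$ achieves the dead-beat dynamics with the orders $(n,n)$.

## 7. Conclusion

For a given flat output that is independent of future inputs, we have determined the orders at which the worst-case amplification changes from exponential to bounded. For designs based on an exact linearization, this happens at $(2-\frac1m)\nu$, well above the minimal order $\nu$. Controllers that impose the error dynamics directly reach the order $(1+\varepsilon)\nu$ with a bounded amplification, and the order $\nu$ with a quasi-polynomial one. Under a fixed stability margin, the threshold is $m\nu$.

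The amplification is a first-order quantity, and we have not estimated the neighbourhood on which the nonlinear controllers are defined. The lower bounds concern the given flat output, and Theorem 4.3 relies on an exact delay in the plant. It remains open whether the bound of Theorem 5.2 can be made polynomial.

## Appendix A. Supplements

The first lemma is the classical factorization of a lossless filter vector, see Vaidyanathan (1993). Its short proof is included for completeness.

**Lemma A.1.** *Let $m\ge2$, and let $c(s)=\sum_{k=0}^nc_ks^k$, with $c_k\in\mathbb R^m$, have norm one on the unit circle. Then $c$ is the generating polynomial of the response of some lossless system with $n$ states to a unit impulse in $u^1$, starting from $x(0)=0$.*

*Proof.* For $n=0$, take an orthogonal matrix with first column $c_0$. For $n\ge1$, the coefficient of $s^n$ in $c(1/s)^Tc(s)=1$ gives $c_0^Tc_n=0$. Choose a unit vector $h\perp c_0$ with $c_n\in\operatorname{span}\{h\}$. Then
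$$\tilde c(s)=(I-hh^T)c(s)+s^{-1}hh^Tc(s)$$
is a polynomial of degree at most $n-1$ with norm one on the circle. By induction, it is realized by a lossless system with an output $\tilde y$. Append
$$x^{n,+}=h^T\tilde y,\qquad y=(I-hh^T)\tilde y+hx^n.$$
This preserves orthogonality, keeps the state matrix strictly triangular, and turns $\tilde c$ into $c$. ∎

**Lemma A.2.** *Let $p$ be a scalar polynomial of degree $a$ whose roots have modulus at most $\rho<1$. Let $|p|$ attain its maximum $\mu$ on the unit circle at the argument $\theta_0$. Then, for $|\theta-\theta_0|\le(1-\rho)/2$,*
$$|p(\exp(\mathrm i\theta))|\ge\mu\exp\left(-\frac{2a(\theta-\theta_0)^2}{1-\rho}\right).$$

*Proof.* Let $s_0=\exp(\mathrm i\theta_0)$ and $s=\exp(\mathrm i\theta)$, and let $\lambda$ run over the roots. Bernstein's inequality $|p'(s_0)|\le a\mu$ gives
$$a\ge\operatorname{Re}\frac{s_0p'(s_0)}{p(s_0)}=\frac a2+\frac12\sum_\lambda\frac{1-|\lambda|^2}{|s_0-\lambda|^2}.$$
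Hence $\sum_\lambda|s_0-\lambda|^{-2}\le a/(1-\rho)$. On the stated interval, $|s-\lambda|\ge\frac12|s_0-\lambda|$, and therefore
$$\left|\frac{\mathrm d^2}{\mathrm d\theta^2}\log|p(s)|\right|=\left|\operatorname{Re}\sum_\lambda\frac{\lambda s}{(s-\lambda)^2}\right|\le\frac{4a}{1-\rho}.$$
The first derivative vanishes at $\theta_0$, so Taylor's formula gives the claim. ∎

**Lemma A.3.** *The estimate (14) holds with an absolute constant.*

*Proof.* Let $\tau(s)=\mathrm i\frac{1-s}{1+s}$, so that $\tau(\exp(\mathrm i\theta))=\tan\frac\theta2$. On the upper modes, $\tau(\omega)\in[\frac1{2\nu},2\nu]$, and conjugating $\omega$ changes the sign of $\tau$. With $l_0=\lceil\log_2(2\nu)\rceil$ and $k=\lceil\log(1/\vartheta)\rceil$, define
$$X(\tau)=\prod_{l=-l_0}^{l_0}(\tau+2^l)^{2k},\qquad\Phi=\frac{X(\tau)}{X(\tau)+X(-\tau)}.$$
For $\tau\in[\frac1{2\nu},2\nu]$, all ratios $|\tau-2^l|/(\tau+2^l)$ are at most one, and one of them is at most $\frac13$. Regarding $\Phi$ as a function of $s$, we obtain $\|\Phi(U)-Q\|\le9^{-k}$.

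We can write $\Phi=\Phi_1/\Phi_2$ with polynomials in $s$ of degree at most $D=2k(2l_0+1)$, where $\Phi_2(U)$ is invertible. The subspace
$$\mathcal S_0=\{g\in\mathcal S: g(0)=\dots=g(D-1)=0\}$$
has codimension at most $mD$ in $\mathcal S$. On it, $U^i=\delta^i$ for $0\le i\le D$. Thus $\Phi_2(U)\mathcal S_0$ is a subspace of $\mathcal S$ of codimension at most $mD$, and $\Phi(U)$ maps it into $\mathcal S$. It follows that $(I-P_{\mathcal S})\Phi(U)|_{\mathcal S}$ has rank at most $mD$.

Consequently, at most $mD$ singular values of $(I-P_{\mathcal S})Q|_{\mathcal S}$ exceed $9^{-k}$. These singular values are $\sqrt{\lambda(1-\lambda)}$, where $\lambda$ runs over the eigenvalues of $G$. For $\lambda\in[\vartheta,1-\vartheta]$ they are at least $\sqrt{\vartheta/2}>9^{-k}$. Hence $t(\vartheta)\le mD$. ∎

The following result is quoted from Bartel et al. (2023, Corollary 4.5, in the form of their inequality (1.3)).

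**Theorem A.4.** *There is an absolute constant $C_*\ge1$ with the following property. For arbitrary vectors $v_1,\dots,v_M\in\mathbb C^d$ and $1+\frac1d<b\le\frac Md$, there is a set $\mathcal J\subset\{1,\dots,M\}$ with $|\mathcal J|\le\lceil bd\rceil$ such that*
$$\frac1M\sum_{i=1}^M|\langle g,v_i\rangle|^2\le C_*\frac{b^3}{(b-1)^3}\,\frac1{|\mathcal J|}\sum_{i\in\mathcal J}|\langle g,v_i\rangle|^2\qquad\text{for all }g\in\mathbb C^d.$$
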